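\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Existence and nonexistence of a t-SNE minimizer\\ at constant perplexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback-Leibler (KL) divergence minimized by t-SNE is not coercive. For a sample from a manifold, Jeong and Wu showed that it has a minimizer when the perplexity is proportional to the sample size. In practice the perplexity is held constant, and we show that both existence and nonexistence occur in this regime. Above a constant that depends only on the dimension of the manifold, a minimizer almost surely exists for all large samples, in every output dimension up to four. Below another constant, for samples from any curve, there is almost surely no minimizer in any output dimension, and the gradient flow diverges from an open set of initial conditions.
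\end{abstract}

\section{Introduction}
Dimension reduction replaces a high-dimensional point cloud by a low-dimensional one with a similar structure. The output of a spectral method is a set of eigenvectors, so its existence is not in doubt. The output of t-distributed stochastic neighbor embedding (t-SNE) \cite{vdMH} is defined as a minimizer of a KL divergence which stays bounded when a configuration of distinct points is dilated to infinity. Whether this minimizer exists depends on the data and on a parameter called the perplexity. Perplexities between 5 and 50 are suggested in \cite{vdMH}.

Early theory for t-SNE concerned its ability to separate clusters \cite{LS,AHK}. Large data limits have been obtained when the perplexity is proportional to the sample size $n$ \cite{AF,GA}. For smaller but still growing perplexity, minimizers of an averaged energy have no limit without rescaling \cite{MP}, and the rescaled continuum energy may have no minimizer \cite{CHMP}. These results concern limiting functionals. For the finite problem, Jeong and Wu \cite{JW} proved that the planar gradient flow is bounded and that a minimizer exists, for manifold data with perplexity $\zeta(n-1)$, where $0<\zeta<1$ is fixed. In the other direction, Weinkove \cite{W} constructed affinities on three and four points, with symmetric initial conditions, for which the flow diverges.

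The proof in \cite{JW} needs the affinities to satisfy $\sum p_{ij}^2\lesssim 1/(n\log^2 n)$. This fails at constant perplexity, because $\sum p_{ij}^2$ is then at least of order $1/n$. We therefore ask: \textit{If the perplexity is held fixed while the sample grows, does t-SNE have a minimizer?} The answer depends on the value at which it is fixed.

\begin{Thm}[Main theorem 1, rough statement]
There is a constant $K_0(m)$ such that, for large samples from an $m$-dimensional manifold, a minimizer exists at every perplexity above $K_0(m)$, in output dimensions $1$ to $4$. In the plane, the gradient flow converges once the KL divergence falls below one third of the logarithm of the perplexity.
\end{Thm}

\begin{Thm}[Main theorem 2, rough statement]
There is an absolute constant $K_1>1$ such that, for large samples from a curve, there is no minimizer at any perplexity below $K_1$, in any output dimension. For an open set of initial conditions, all mutual distances diverge along the gradient flow.
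\end{Thm}

For example, standard planar t-SNE of uniform random points on a circle passes from nonexistence to existence within a range of perplexities independent of $n$. We do not compute the constants, and in particular we do not claim that $K_0(m)\le 50$.

Both proofs start from the identity of \cite{JW} for the change of the divergence under dilation. For the first theorem, we show that a configuration which is very large and does not gain from contraction must have a divergence that grows with the perplexity. A suitable ordering of the data along a line has bounded divergence, so it does better. For the second theorem, we treat the constant $1$ in the Student kernel as a variable. At a minimizer, increasing this variable by $\tau$ costs only $O(\tau^{5/4})$, uniformly in $n$. The uniformity is the main difficulty, and it comes from cutting the embedding into pieces and reassembling them. After the increase, straightening the chains of nearest neighbors gains a multiple of $\tau$, which is a contradiction.

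Section 2 recalls the algorithm, and Section 3 gives the sampling assumptions. Section 4 estimates the affinities at all perplexities. Section 5 relates minimizers to the gradient flow. The main theorems are stated precisely and proved in Section 6.

We write $B(x,r)$ for the closed Euclidean ball. Constants $C_m$ depend only on the dimension $m$ of the manifold, and $c_\mu,C_\mu$ depend only on the sampling measure $\mu$. Constants $c,C$ are absolute unless stated otherwise. All of them are positive and may change from line to line.

\section{t-SNE algorithm}
Let $x_1,\dots,x_n\in\R^d$ and $\delta_{ij}=\|x_i-x_j\|$.

\begin{Def}
Given a \emph{perplexity} $K\in(1,n-1)$, the affinities are defined for $i\ne j$ by
\[
p_{j|i}=\frac{\exp(-\delta_{ij}^2/2\sigma_i^2)}{\sum_{l\ne i}\exp(-\delta_{il}^2/2\sigma_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},
\]
where $\sigma_i>0$ is chosen so that $-\sum_{j\ne i}p_{j|i}\log p_{j|i}=\log K$.
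\end{Def}

If $x_i$ has a unique nearest neighbor, the perplexity increases from $1$ to $n-1$ as $\sigma_i$ increases, so $\sigma_i$ is well defined \cite[Section 4]{JW}. For $\Y=(y_1,\dots,y_n)\in(\R^k)^n$, set
\[
q_{ij}=\frac{(1+\|y_i-y_j\|^2)^{-1}}{\sum_{l\ne l'}(1+\|y_l-y_{l'}\|^2)^{-1}},\qquad \cost(\Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}}.
\]
A \emph{minimizer} always means a global minimizer of $\cost$ on $(\R^k)^n$.

It is convenient to measure quantities per point. For an array $f$, let $\av{f}=\frac1n\sum_{i\ne j}f_{ij}$, where the sum is over ordered pairs. Put $\rho_{ij}=np_{ij}$, so that $0<\rho_{ij}\le1$ and $\av\rho=1$. The inequality $\rho_{ij}\ge p_{j|i}/2$ and the convexity of $t\log t$ give
\begin{equation}\label{eq:entropy}
-\log(2K)\le\av{\rho\log\rho}\le-\log K .
\end{equation}
To a configuration $\Y$ we attach
\begin{equation}\label{eq:normal}
\begin{gathered}
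\epsilon=\av{(1+\|y_i-y_j\|^2)^{-1}},\qquad z_i=\sqrt\epsilon\,y_i,\\
D_{ij}=\epsilon+\|z_i-z_j\|^2,\qquad w_{ij}=1/D_{ij}.
\end{gathered}
\end{equation}
Then $w_{ij}=nq_{ij}$, $\av w=1$, and
\begin{equation}\label{eq:cost}
\cost(\Y)=\av{\rho\log\rho}+\av{\rho\log D}.
\end{equation}

\section{Conditions for analysis}\label{sec:cond}
We use the sampling model of \cite{JW}. Let $\M\subset\R^d$ be a compact $C^2$ submanifold of dimension $m\ge1$, possibly disconnected and possibly with Lipschitz boundary. Let $\mu$ be a probability measure on $\M$ whose density with respect to volume is bounded above and away from zero. The points $x_1,x_2,\dots$ are independent with law $\mu$. A statement holds \emph{eventually} if, almost surely, it holds for all sufficiently large $n$.

The affinities are invariant under scaling of the data, so we assume that $\M$ has diameter $1$. There is $a\ge1$ with
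\begin{equation}\label{eq:ahlfors}
a^{-1}r^m\le\mu(B(x,r))\le ar^m\qquad(x\in\M,\ 0<r\le1).
\end{equation}
For $r$ below a threshold independent of $x\in\M$, the sphere $\partial B(x,r)$ is $\mu$-null, and the projection of $B(x,r)\cap\M$ to $T_x\M$ is $2$-bi-Lipschitz.

To obtain constants that do not depend on $a$, consider
\[
G(x)=\sup_{0<r\le r_0,\ \lambda\ge1}\frac{\mu(B(x,\lambda r))}{\lambda^{m+1}\mu(B(x,r))}.
\]
By \eqref{eq:ahlfors}, the quotient is at most $a^2/\lambda$ for every $r>0$. In particular $1\le G\le a^2$. For $\mu$-almost every $x$, Lebesgue's differentiation theorem shows that $r^{-m}\mu(B(x,r))$ has a positive limit as $r\to0$, and so $G(x)\to1$ as $r_0\to0$. We fix $r_0$ such that $\int G^6d\mu\le2$. Then, eventually,
\begin{equation}\label{eq:G}
\frac1n\sum_iG(x_i)^6\le3.
\end{equation}

At constant perplexity, the neighborhoods that matter contain boundedly many points, and a positive fraction of them are atypical. We record the scale beyond which a neighborhood is typical. Let
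\[
N_i(r)=\#\{j\ne i:\delta_{ij}\le r\},\qquad V_i(r)=n\mu(B(x_i,r)).
\]

\begin{Def}
For $t\in\{1,2,4,\dots\}$, the index $i$ is \emph{$t$-bad} if there is $r$ with $t\le V_i(r)<2t$ and $N_i(r)\notin[t/4,4t]$. Let $T_i$ be twice the largest $t$ for which $i$ is $t$-bad, and let $T_i=1$ if there is none.
\end{Def}

By this definition,
\begin{equation}\label{eq:counts}
V_i(r)/8\le N_i(r)\le4V_i(r)\qquad\text{whenever }V_i(r)\ge T_i.
\end{equation}
We will use McDiarmid's inequality \cite{McD}: if a function of $n$ independent variables changes by at most $h$ when one variable is replaced, then it deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/nh^2)$.

\begin{Lem}\label{lem:T}
Eventually, $\max_iT_i\le2\log^2n$ and $\frac1n\sum_iT_i^4\le C$.
\end{Lem}
\begin{proof}
Condition on $x_i$, and suppose that some $r$ satisfies $t\le V_i(r)<2t$. The smallest of the corresponding balls has measure at least $t/n$, and their union has measure at most $2t/n$. By Chernoff's bounds, $i$ is $t$-bad with probability at most $2e^{-t/16}$. The first claim follows from a union bound and the Borel-Cantelli lemma.

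For $t\le\log^2n$, let $b_t$ be the number of $t$-bad indices and let $h=(t/n)^{1/m}$. For large $n$, the radii in the definition lie between $c_\mu h$ and $C_\mu h$. Suppose that moving $x_l$ changes the status of some $i\ne l$. Then $x_i$ is within $C_\mu h$ of the old or the new position of $x_l$. Also $N_i(c_\mu h)\le4t+1$, since $i$ is not bad in one of the two configurations. Covering the two balls by $C_\mu$ sets of diameter $c_\mu h$ shows that there are at most $C_\mu t$ such indices.

McDiarmid's inequality and the Borel-Cantelli lemma now show that, eventually, $b_t\le2ne^{-t/16}+n^{2/3}$ for all dyadic $t\le\log^2n$. The second claim follows from $\sum_iT_i^4\le n+\sum_t(2t)^4b_t$.
\end{proof}

Let $r_i$ be the least radius with $V_i(r_i)\ge T_i$. These radii tend to zero uniformly in $i$. Since small spheres are null, eventually $V_i(r_i)=T_i$, and hence
\begin{equation}\label{eq:ri}
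1\le N_i(r_i)\le4T_i.
\end{equation}
For the same reason, eventually every $x_i$ has a unique nearest neighbor, and the affinities are defined for all $K\in(1,n-1)$.

\section{Perplexity}
We first estimate a single row of affinities. Put $s_i=\max\{\sigma_i,r_i\}$. Let $G_i=G(x_i)$ if $K\le\sqrt n$, and $G_i=a^2$ otherwise.

\begin{Lem}\label{lem:row}
Eventually, the following hold for all $i$ and all $K\in(1,n-1)$:
\begin{align}
N_i(\lambda s_i)&\le128\,G_iT_iK\lambda^{m+1}\qquad(\lambda\ge1),\label{eq:row1}\\
\textstyle\sum_{j\ne i}p_{j|i}\exp(\delta_{ij}^2/4s_i^2)&\le C_mG_i,\label{eq:row2}\\
\textstyle\max_jp_{j|i}&\le C_mG_i^3T_i/K.\label{eq:row3}
\end{align}
Moreover, $s_i\le n^{-1/(3m)}$ if $K\le\sqrt n$.
\end{Lem}
\begin{proof}
Fix $i$. Let $Z(\sigma)=\sum_{j\ne i}e^{-\delta_{ij}^2/2\sigma^2}$, and let $\E_\sigma$ denote the average over $j$ with the corresponding normalized weights. The perplexity at bandwidth $\sigma$ is
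\[
K(\sigma)=Z(\sigma)\exp\big(\E_\sigma[\delta_{ij}^2]/2\sigma^2\big).
\]
Thus $K\ge Z(\sigma_i)\ge e^{-1/2}N_i(\sigma_i)$. Together with \eqref{eq:ri}, this gives $N_i(s_i)\le4KT_i$. If $K\le\sqrt n$, then \eqref{eq:counts} gives $V_i(s_i)\le64\sqrt n\log^2n$, so $s_i\le n^{-1/(3m)}\le r_0$ for large $n$. In both ranges of $K$, it follows from \eqref{eq:counts} that
\[
N_i(\lambda s_i)\le32G_i\lambda^{m+1}N_i(s_i)\qquad(\lambda\ge1).
\]
This proves \eqref{eq:row1}. It also gives
\begin{equation}\label{eq:Z}
Z(\sqrt2s_i)\le\sum_{u=1}^\infty N_i(us_i)e^{-(u-1)^2/4}\le C_mG_iN_i(s_i)\le C_mG_iZ(s_i),
\end{equation}
that is, $\E_{s_i}[\exp(\delta_{ij}^2/4s_i^2)]\le C_mG_i$. Lowering the bandwidth lowers the average of any increasing function of $\delta_{ij}$, so \eqref{eq:row2} follows.

By Jensen's inequality, $K\le K(s_i)\le C_mG_i^2Z(s_i)$. If $s_i=\sigma_i$, then \eqref{eq:row3} follows from $p_{j|i}\le1/Z(s_i)$. If $s_i=r_i$, then $Z(s_i)\le C_mG_iT_i$ by \eqref{eq:ri} and \eqref{eq:Z}. In that case $K\le C_mG_i^3T_i$, and \eqref{eq:row3} follows from $p_{j|i}\le1$.
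\end{proof}

Next we order the sample so that nearby points usually have nearby ranks. The construction is the random hierarchical partition from the theory of metric embeddings \cite{FRT,Tal}.

\begin{Lem}\label{lem:order}
For any distinct $x_1,\dots,x_n\in\M$, there are a random permutation $\pi$ of $\{1,\dots,n\}$ and random numbers $X_{ij}\ge1$ such that
\[
|\pi_i-\pi_j|\le N_i(X_{ij}\delta_{ij}),\qquad \E\log X_{ij}\le C_m+C_\mu\delta_{ij}^{1/2}.
\]
\end{Lem}
\begin{proof}
For each integer $l\ge0$, fix a maximal $2^{-l}$-separated subset of $\M$ and an order on it. Let $\xi$ be uniform on $[1,2]$, and let $c_l(x)$ be the first point of this set within distance $\xi2^{-l}$ of $x$. Note that $c_0$ is constant. Sort the sample lexicographically by $(c_0,c_1,\dots)$, and let $\pi_i$ be the rank of $x_i$.

Let $l_{ij}\ge1$ be the first level at which the labels of $x_i$ and $x_j$ differ. All points ranked between them share the label at level $l_{ij}-1$, so they lie within $2^{3-l_{ij}}$ of $x_i$. The first claim therefore holds with $X_{ij}=2^{3-l_{ij}}/\delta_{ij}\in[1,4/\delta_{ij}]$.

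If $c_l(x_i)\ne c_l(x_j)$, then $\xi2^{-l}$ lies between $\|x_i-v\|$ and $\|x_j-v\|$ for some point $v$ of the $l$-th set. For each $v$ this has probability at most $2^l\delta_{ij}$. Only points $v$ within $2^{1-l}$ of $x_i$ or $x_j$ are relevant. There are at most $C_m$ of them once $l$ exceeds a constant depending on $\M$, and at most $C_\mu$ at every level. Hence $\Pp(l_{ij}\le l)\le(C_m2^l+C_\mu)\delta_{ij}$, and so
\[
\Pp(X_{ij}>t)\le C_m/t+C_\mu\delta_{ij}.
\]
Integrating against $dt/t$ over $[1,4/\delta_{ij}]$ finishes the proof.
\end{proof}

The next proposition contains all that the first main theorem needs to know about the data.

\begin{Prop}\label{prop:data}
Eventually, for all $K\in(1,n-1)$ and all $k\ge1$,
\[
\av{\rho^2}\le\Gamma/K\qquad\text{and}\qquad\inf\cost\le\Gamma,
\]
where $\Gamma=C_m$ if $K\le\sqrt n$, and $\Gamma=C_\mu$ otherwise.
\end{Prop}
\begin{proof}
By convexity, $\av{\rho^2}\le\frac1n\sum_{i\ne j}p_{j|i}^2\le\frac1n\sum_i\max_jp_{j|i}$. The first bound follows from \eqref{eq:row3}, \eqref{eq:G}, Lemma \ref{lem:T} and the Cauchy-Schwarz inequality.

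For the second, take $\pi$ from Lemma \ref{lem:order} and apply \eqref{eq:row1} with $\lambda=X_{ij}(1+\delta_{ij}/s_i)$. Using \eqref{eq:row2} to average the terms that contain $\delta_{ij}$, we get
\[
\E\sum_{j\ne i}p_{j|i}\log\Big(1+\frac{|\pi_i-\pi_j|}K\Big)\le C_m(G_i+T_i)+C_\mu\min\{1,s_i\}^{1/2}.
\]
When $K\le\sqrt n$, the last term tends to zero uniformly. Place $y_i$ at $\pi_i/K$ on the first coordinate axis. Then $\epsilon\le2\sum_{u\ge1}(1+u^2/K^2)^{-1}\le4K$. By \eqref{eq:entropy} and \eqref{eq:cost},
\[
\cost(\Y)\le\log4+2\av{\rho\log(1+|\pi_i-\pi_j|/K)}.
\]
The expectation of the right side over $\pi$ is at most $\Gamma$.
\end{proof}

For the second main theorem we need a different description. Let $\nu(i)$ be the index of the nearest neighbor of $x_i$. The \emph{nearest neighbor graph} has the undirected edges $\{i,\nu(i)\}$.

\begin{Prop}\label{prop:curve}
There is an absolute constant $b\ge1$ such that, if $m=1$, then eventually the sample can be relabeled so that the following hold for all $K\in(1,2]$.
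\begin{enumerate}
\item[(i)] $\av{\rho\,|i-j|^2}\le b$.
\item[(ii)] The nearest neighbor graph is a disjoint union of paths, and at least $n/b$ of its vertices have degree two.
\item[(iii)] On its edges $\rho_{ij}\ge1/4$, and $\av{\rho\,\one_{\text{non-edges}}}\le1-1/K$.
\end{enumerate}
\end{Prop}
\begin{proof}
The manifold is a finite union of arcs and closed curves. There is $r_*>0$ such that, for $x\in\M$, the set $B(x,r_*)\cap\M$ is an arc along which the distance from $x$ increases strictly in both directions. Label the sample one component at a time. On an arc, follow the arc. On a closed curve, start at one point and proceed alternately in the two directions. Points that are adjacent along $\M$ then have labels differing by at most $2$. Hence $|i-j|\le2N_i(\delta_{ij})$ whenever $\delta_{ij}\le r_*$.

By \eqref{eq:row1} and \eqref{eq:row2}, $\sum_jp_{j|i}N_i(\delta_{ij})^2\le CG_i^3T_i^2$. The average of this over $i$ is bounded by an absolute constant, by \eqref{eq:G} and Lemma \ref{lem:T}. By \eqref{eq:row2} and $s_i\le n^{-1/3}$, pairs with $\delta_{ij}>r_*$ contribute at most $C_\mu n^2\exp(-r_*^2n^{2/3}/4)$. This proves (i).

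Eventually each nearest neighbor is an adjacent point along $\M$, so all degrees are at most two. A cycle would have the form $i,\nu(i),\nu(\nu(i)),\dots$, with strictly decreasing edge lengths, which is impossible. So the components are paths.

Let $U$ be the number of $i$ with $\nu(\nu(i))\ne i$. For these $i$, the vertices $\nu(i)$ are distinct and have degree two. To bound $\E U$, condition on $x_1$ being an interior Lebesgue point of the density, with value $f$, and measure arclength from $x_1$ in units of $1/(nf)$. With probability tending to $e^{-4}/100$, the interval $[-2,2]$ contains exactly two other sample points, one in $[1,1.1]$ and one in $[1.4,1.5]$. For large $n$ this implies $\nu(\nu(1))\ne1$. By Fatou's lemma, $\liminf\E U/n\ge e^{-4}/100$.

Among distinct points of $\R^d$, a point is a nearest neighbor of boundedly many others, because any two of those subtend an angle of at least $60^\circ$ at it. Thus, with ties broken by index, moving one point changes $U$ by at most $C_\mu$. McDiarmid's inequality gives $U\ge10^{-4}n$ eventually, which proves (ii).

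Finally, entropy is at least $-\log$ of the largest probability. Hence $p_{\nu(i)|i}\ge1/K$, which gives (iii).
\end{proof}

\section{Gradient descent}
We consider the gradient flow $d\Y/dt=-\nabla\cost(\Y)$, where
\[
\nabla_{y_i}\cost=4\sum_{j\ne i}(p_{ij}-q_{ij})\frac{y_i-y_j}{1+\|y_i-y_j\|^2}.
\]
The gradient is bounded, so the flow exists for all time. It preserves the center of mass, which we put at the origin. Symmetrizing in $i,j$ and using $\sum(p_{ij}-q_{ij})=0$ gives the dilation identity of \cite[Section 6.2]{JW} in the form
\begin{equation}\label{eq:dilation}
\Y\cdot\nabla\cost(\Y)=2\sum_{i\ne j}\frac{q_{ij}-p_{ij}}{1+\|y_i-y_j\|^2}=2\epsilon\big(\av{w^2}-\av{\rho w}\big).
\end{equation}
In particular, $\av{w^2}=\av{\rho w}$ at every critical point.

We use one more observation from \cite{JW}. Each term $-p_{ij}\log q_{ij}$ is nonnegative and each $p_{ij}$ is positive. So for every $\beta$ there is $q_0>0$, depending on $\beta$ and on the affinities, such that
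\begin{equation}\label{eq:q0}
\cost(\Y)\le\beta\quad\Longrightarrow\quad q_{ij}\ge q_0\ \text{ for all }i\ne j.
\end{equation}

\begin{Prop}\label{prop:bounded}
Let $\beta>\inf\cost$ and $\epsilon_0>0$. Suppose that $\av{w^2}>\av{\rho w}$ whenever $\cost(\Y)\le\beta$ and $\epsilon\le\epsilon_0$. Then a minimizer exists, and every trajectory that enters $\{\cost\le\beta\}$ converges to a critical point.
\end{Prop}
\begin{proof}
If $\cost(\Y)\le\beta$, then $\epsilon(1+\|y_i-y_j\|^2)=D_{ij}\le1/(nq_0)$ by \eqref{eq:q0}. Hence there is $R$ such that $\epsilon\le\epsilon_0$ for every centered $\Y$ with $\cost(\Y)\le\beta$ and $\|\Y\|\ge R$. For these configurations, $\Y\cdot\nabla\cost>0$ by \eqref{eq:dilation}.

Contracting such a configuration until its norm is $R$ therefore decreases $\cost$. So the infimum of $\cost$ equals its minimum over the ball of radius $R$. Along the flow, the set $\{\cost\le\beta\}$ is invariant, and in this set $\|\Y\|$ decreases whenever it exceeds $R$. The trajectory is thus bounded. By {\L}ojasiewicz's theorem \cite{Loj}, a bounded gradient trajectory of a real analytic function converges to a critical point.
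\end{proof}

\begin{Rmk}
Under the same hypothesis, the discrete algorithm with momentum is also bounded. Let $\Y_{t+1}=\Y_t+v_{t+1}$ and $v_{t+1}=\alpha v_t-\eta\nabla\cost(\Y_t)$, with $v_0=0$ and $\cost(\Y_0)\le\beta$. Assume $0\le\alpha<1$ and $0<\eta<2(1-\alpha)/\Lambda$, where $\Lambda$ is a Lipschitz constant of $\nabla\cost$. By Taylor's inequality, $\cost(\Y_t)+\frac\alpha{2\eta}\|v_t\|^2$ drops by at least $(\frac{1-\alpha}\eta-\frac\Lambda2)\|v_{t+1}\|^2$ at each step. So $\cost(\Y_t)\le\beta$ and $\sum\|v_t\|^2<\infty$. The numbers $u_t=\|\Y_{t+1}\|^2-\alpha\|\Y_t\|^2$ satisfy
\[
u_t-u_{t-1}=-2\eta\,\Y_t\cdot\nabla\cost(\Y_t)+\alpha\|v_t\|^2+\|v_{t+1}\|^2 .
\]
They are uniformly bounded at the times when $\|\Y_t\|\le R$, and their increases at the other times are summable. Hence $u_t$ is bounded above, and so is $\|\Y_t\|$.
\end{Rmk}

\begin{Prop}\label{prop:diverge}
If there is no minimizer, then there is $\beta>\inf\cost$ such that $\min_{i\ne j}\|y_i(t)-y_j(t)\|\to\infty$ along every trajectory with $\cost(\Y(0))<\beta$.
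\end{Prop}
\begin{proof}
The gradient is a rational function without real poles, so the critical set is real algebraic. It is therefore a finite union of connected smooth manifolds \cite[Section 2.9]{BCR}, and $\cost$ is constant on each of them. Thus there are finitely many critical values, and none equals $\inf\cost$. Take $\beta>\inf\cost$ below all of them.

Any accumulation point of a gradient trajectory is critical. So a trajectory with $\cost(\Y(0))<\beta$ has none, and its diameter tends to infinity. By \eqref{eq:q0}, $1+\|y_i-y_j\|^2\ge q_0(1+\|y_l-y_{l'}\|^2)$ for all $i\ne j$ and $l\ne l'$. Hence all mutual distances tend to infinity.
\end{proof}

\section{Existence and nonexistence of a minimizer}
The first two subsections are deterministic. We combine them with the estimates of Section 4 in the last two.

\subsection{When contraction does not lower the divergence}
The following lemma uses a packing argument, as \cite[Section 6.3]{JW} does. We apply it only at scales comparable to powers of the perplexity, and so $n$ does not appear in the result. Define
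\[
g_k(\theta)=\int_\theta^1r^{k-5}\,dr .
\]
For $k\le4$, this tends to infinity as $\theta\to0$.

\begin{Lem}\label{lem:barrier}
Let $k\le4$ and $\Gamma\ge1$, and suppose $\av{\rho^2}\le\Gamma/K$. Let $K^{-1/4}\le\theta\le1/2$. If $\Y$ satisfies $\av{w^2}\le\av{\rho w}$ and $\epsilon\le\theta^2K$, then
\[
\cost(\Y)\ge\frac2k\log g_k(\theta)-C\Gamma .
\]
\end{Lem}
\begin{proof}
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:w2}
\av{w^2}\le\av{\rho w}\le\av{\rho^2}\le\Gamma/K .
\end{equation}
Let $F(r)=\frac1n\#\{(i,j):\|z_i-z_j\|\le r\sqrt K\}$, where pairs with $i=j$ are included. We claim that
\begin{equation}\label{eq:packing}
F(R)\le C(R/r)^kF(r)\qquad(0<r\le R).
\end{equation}
Tile $\R^k$ by cubes of side $r\sqrt K/2$, and let $n_Q$ be the number of points in the cube $Q$. Then $nF(r)\ge\sum_Qn_Q^2$. Each cube is within distance $R\sqrt K$ of at most $C(R/r)^k$ cubes, so the claim follows from $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$.

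If $r\ge\theta$, each pair $i\ne j$ counted by $F(r)$ has $D_{ij}\le2r^2K$. Therefore
\[
\int_\theta^1F(r)r^{-5}dr\le\frac1{4\theta^4}+\av{\int_{\sqrt{D/2K}}^\infty r^{-5}dr}\le\frac K4+K^2\av{w^2}\le2\Gamma K .
\]
With \eqref{eq:packing}, this gives $F(R)\le C\Gamma KR^k/g_k(\theta)$ for $R\ge1$.

Put $\kappa=g_k(\theta)^{2/k}$ and $\Phi(u)=\av{\rho\,\one_{D\le uK}}$. For $u\ge1$,
\[
\Phi(u)\le\av{\rho^2}^{1/2}F(\sqrt u)^{1/2}\le C\Gamma(u/\kappa)^{k/4}.
\]
For $u\le1$, \eqref{eq:w2} gives $\Phi(u)\le uK\av{\rho w}\le\Gamma u$. Consequently
\[
\av{\rho\log\frac D{\kappa K}}\ge-\int_0^\kappa\Phi(u)\frac{du}u\ge-C\Gamma .
\]
The lemma follows from \eqref{eq:entropy} and \eqref{eq:cost}.
\end{proof}

\subsection{Information from cutting and reassembling}\label{sec:cut}
In this subsection $k\ge1$ is arbitrary, and we assume
\begin{equation}\label{eq:moment}
\av{\rho\,|i-j|^2}\le b .
\end{equation}
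The constants $c,C$ may depend on $b$, but not on $n$, $k$ or $\rho$.

We now let $\epsilon\ge0$ and $z\in(\R^k)^n$ vary freely, subject only to $D_{ij}=\epsilon+\|z_i-z_j\|^2>0$ for $i\ne j$. Define
\[
\en(\epsilon,z)=\av{\rho\log D+1/D},\qquad\en_*=\inf\en .
\]
For $\epsilon>0$, the inequality $\log t\le t-1$ gives
\[
\cost(z/\sqrt\epsilon)-\av{\rho\log\rho}=\av{\rho\log D}+\log\av{1/D}\le\en(\epsilon,z)-1,
\]
with equality if $\av{1/D}=1$. So if $\Y$ is a minimizer, the pair $(\epsilon,z)$ in \eqref{eq:normal} minimizes $\en$ among pairs with $\epsilon>0$. By continuity it also minimizes among pairs with $\epsilon\ge0$, that is, $\en(\epsilon,z)=\en_*$. Comparing with the configuration that has $\epsilon=0$ and the points $1,\dots,n$ on a line gives
\begin{equation}\label{eq:epsbound}
\log\epsilon\le\en_*\le\log b+4 .
\end{equation}

For an integer $L\ge2$, cut $\{1,\dots,n\}$ after every $L$-th index. Averaging over the $L$ possible offsets and using \eqref{eq:moment}, we find an offset for which
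\begin{equation}\label{eq:cut}
\av{\rho\,\one_{i,j\text{ in different intervals}}}\le b/L .
\end{equation}
We call the resulting intervals the \emph{$L$-blocks}. The next lemma is a subadditivity estimate, of the kind used for thermodynamic limits in statistical mechanics.

\begin{Lem}\label{lem:glue}
Consider a partition of $\{1,\dots,n\}$ that refines the $L$-blocks, and write $i\sim j$ if $i$ and $j$ are in the same part. Let $0\le\epsilon\le L$, and let $z$ be such that $D_{ij}>0$ whenever $i\sim j$ and $i\ne j$. Then
\[
\en_*\le\av{\big(\rho\log\min\{D,L^7\}+1/D\big)\one_{i\sim j}}+C\big(\av{\rho\,\one_{i\not\sim j}}+1/L\big)\log L .
\]
\end{Lem}
\begin{proof}
We build a configuration $z'$ and estimate $\en(\epsilon,z')$. Each part has at most $L$ points, so an isometry moves it into the span of the first $\min\{k,L\}$ coordinates. In each coordinate, sort the values taken on the part, and shorten every gap longer than $L$ to length $L$. No distance within the part increases, and any distance that changes is still at least $L$. The part now has diameter at most $L^3$. Thus, for $i\sim j$,
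\[
D'_{ij}\le\min\{D_{ij},L^7\},\qquad 1/D'_{ij}\le1/D_{ij}+L^{-2}.
\]
The terms $L^{-2}$ contribute at most $1/L$ to $\en$.

Translate each part $P$ so that its first point is at $4L^3\min P$ on the first axis. Let $i\in P$ and $j\in P'\ne P$, and put $u=|\min P-\min P'|$. Then $1\le u\le L|i-j|$ and
\[
2L^3u\le\|z_i'-z_j'\|\le6L^3u .
\]
Hence $\av{\one_{i\not\sim j}/D'}\le2L\sum_{u\ge1}(2L^3u)^{-2}\le1/L$, and $\log D'_{ij}\le14\log(L|i-j|)$. For $|i-j|\le L$, the last bound is at most $28\log L$. For $|i-j|>L$, it is at most $28|i-j|^2L^{-2}\log L$, and \eqref{eq:moment} applies. Adding the contributions proves the lemma.
\end{proof}

We deduce that a minimizer has few very close pairs, and little affinity on very distant pairs.

\begin{Lem}\label{lem:tail}
There is $\lambda_0=\lambda_0(b)$ such that every minimizer satisfies
\[
\av{w\,\one_{w>\lambda}}+\av{\rho\,\one_{D>\lambda^{15}}}\le\lambda^{-4/3}\qquad(\lambda\ge\lambda_0).
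\]
\end{Lem}
\begin{proof}
Let $W=\av{w\,\one_{w>\lambda}}$, and let $S$ be the set of $i$ such that $w_{ij}>\lambda$ for some $j$. Then $|S|\le nW/\lambda$. Take $L=\lceil\lambda^2\rceil$, which exceeds $\epsilon$ for large $\lambda$ by \eqref{eq:epsbound}. Refine the $L$-blocks by making each element of $S$ a part of its own.

A pair with $i\not\sim j$ lies in different blocks, or has $|i-j|>\lambda^{3/4}$, or is one of at most $4\lambda^{3/4}|S|$ remaining ordered pairs that meet $S$. By \eqref{eq:cut}, \eqref{eq:moment} and $\rho\le1$,
\[
\gamma:=\av{\rho\,\one_{i\not\sim j}}\le2b\lambda^{-3/2}+4\lambda^{-1/4}W .
\]
Every pair with $w_{ij}>\lambda$ has $i\not\sim j$. Since $\rho\le1$ and $\log w\le w/2$, we have
\[
\rho\log D+w\ge-\rho\log\lambda+\tfrac12w\,\one_{w>\lambda}.
\]
We use this for the pairs with $i\not\sim j$. For those with $i\sim j$, we use
\[
\log D\ge\log\min\{D,L^7\}+\one_{D>\lambda^{15}},
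\]
which holds for large $\lambda$. These inequalities bound $\en(\epsilon,z)=\en_*$ from below. Comparing with Lemma \ref{lem:glue}, we obtain
\[
\tfrac12W+\av{\rho\,\one_{D>\lambda^{15}}}\le C(\gamma+1/L)\log\lambda\le C\big(\lambda^{-3/2}+\lambda^{-1/4}W\big)\log\lambda .
\]
For large $\lambda$, the last term is absorbed by the left side, and the claim follows.
\end{proof}

\begin{Lem}\label{lem:shift}
For every minimizer and every $\tau>0$,
\[
\en(\epsilon+\tau,z)\le\en_*+C\tau^{5/4}.
\]
\end{Lem}
\begin{proof}
By Lemma \ref{lem:tail} and $\av w=1$,
\[
\av{w^{9/4}}=\frac54\int_0^\infty\lambda^{1/4}\av{w\,\one_{w>\lambda}}d\lambda\le C .
\]
We have $\log(D+\tau)\le\log D+\tau w$ and $1/(D+\tau)=w-\tau w^2/(1+\tau w)$. Since $\av{\rho w}=\av{w^2}$ by \eqref{eq:dilation},
\[
\en(\epsilon+\tau,z)-\en_*\le\tau\av{w^2\frac{\tau w}{1+\tau w}}\le\tau^{5/4}\av{w^{9/4}}.\qedhere
\]
\end{proof}

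\begin{Prop}\label{prop:none}
For each $b\ge1$ there is $\delta_0\in(0,1/2)$ with the following property. Suppose that \eqref{eq:moment} holds, and that there is a graph on $\{1,\dots,n\}$ which is a disjoint union of paths and has at least $n/b$ vertices of degree two. Suppose also that $\rho_{ij}\ge1/4$ on its edges and $\av{\rho\,\one_{\text{non-edges}}}\le\delta_0$. Then there is no minimizer, for any $k\ge1$.
\end{Prop}
\begin{proof}
Let $\delta_0=\tau^2$, where $\tau\in(0,1/2)$ will be chosen depending only on $b$. Assume that a minimizer exists, and put $\widetilde D=D+\tau$.

Lay out each path in order along a straight line, giving the edge $\{i,j\}$ the length $\widetilde D_{ij}^{1/2}$. For $i,j$ on the same path, let $\overline D_{ij}$ be their squared distance on this line. Thus $\overline D=\widetilde D$ on edges. For distinct $i,l,j$, the Cauchy-Schwarz inequality gives
\[
(\widetilde D_{il}\widetilde D_{lj})^{1/2}\ge\epsilon+\tau+\|z_i-z_l\|\,\|z_l-z_j\|,
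\]
and hence
\begin{equation}\label{eq:triangle}
\big(\widetilde D_{il}^{1/2}+\widetilde D_{lj}^{1/2}\big)^2\ge\widetilde D_{ij}+3\tau .
\end{equation}
In particular, $\overline D\ge\widetilde D$ for all pairs on the same path.

Fix $\lambda\ge\lambda_0$ with $4\lambda^{-4/3}\le1/(2b)$, and let $R=\lambda^{15}$. By Lemma \ref{lem:tail}, at most $2n\lambda^{-4/3}$ edges have $D>R$. So at least $n/(2b)$ vertices of degree two have $D\le R$ on both of their edges. If $i,j$ are the two neighbors of such a vertex, then $\widetilde D_{ij}+3\tau\le\overline D_{ij}\le4(R+1)$ by \eqref{eq:triangle}, and so
\[
1/\widetilde D_{ij}-1/\overline D_{ij}\ge\frac{3\tau}{16(R+1)^2}.
\]
Different vertices give different pairs. Therefore
\begin{equation}\label{eq:gain}
\av{\one_{\text{same path}}/\overline D}\le\av{1/\widetilde D}-c\tau .
\end{equation}

Apply Lemma \ref{lem:glue} to the straightened configuration, with $0$ in place of $\epsilon$ and with $L=\lceil\tau^{-2}\rceil$. As parts, take the intersections of the paths with the $L$-blocks. Let $E$ be the set of ordered pairs that are edges and lie in one part. Then $\av{\rho\,\one_{E^c}}\le\delta_0+b/L\le C\tau^2$. With \eqref{eq:gain}, the lemma gives
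\[
\en_*\le\av{\one_E\,\rho\log\widetilde D}+\av{1/\widetilde D}-c\tau+C\tau^2\log(1/\tau).
\]
Since $\widetilde D\ge\tau$, we also have $\langle\one_{E^c}\,\rho\log\widetilde D\rangle\ge-C\tau^2\log(1/\tau)$. Thus, by Lemma \ref{lem:shift},
\[
\en_*\le\en(\epsilon+\tau,z)-c\tau+C\tau^2\log(1/\tau)\le\en_*-c\tau+C\tau^{5/4}.
\]
This is false when $\tau$ is small enough in terms of $b$.
\end{proof}

\subsection{The first main theorem: existence of a minimizer}
Define
\[
\beta_1(K)=\beta_2(K)=\tfrac13\log K,\qquad\beta_3(K)=\tfrac17\log K,\qquad\beta_4(K)=\tfrac13\log\log K .
\]

\begin{Thm}\label{thm:exist}
For every $m\ge1$ there is $K_0(m)$ with the following property. Let $\M$ and $\mu$ be as in Section \ref{sec:cond}, with $\dim\M=m$. Almost surely, for all sufficiently large $n$, the following hold for every perplexity $K\in[K_0(m),n-1)$ and every $k\in\{1,2,3,4\}$.
\begin{enumerate}
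\item[(a)] The KL divergence has a minimizer in $(\R^k)^n$.
\item[(b)] The set $\{\cost<\beta_k(K)\}$ is nonempty. Every trajectory of the gradient flow that enters it is bounded and converges to a critical point.
\item[(c)] Every minimizer satisfies
\[
c_\mu K\le\frac1n\sum_{i\ne j}\frac1{1+\|y_i-y_j\|^2}\le C_\mu K .
\]
\end{enumerate}
\end{Thm}
\begin{proof}
Take $\Gamma\ge1$ from Proposition \ref{prop:data}, and let $C$ be the constant of Lemma \ref{lem:barrier}. For $K\ge16$,
\[
\frac2k\log g_k(K^{-1/4})=
\begin{cases}
(\frac2k-\frac12)\log K+O(1),&k\le3,\\[2pt]
\frac12\log\log K+O(1),&k=4 .
\end{cases}
\]
So, once $K$ exceeds a constant depending only on $\Gamma$,
\begin{equation}\label{eq:levels}
\Gamma<\beta_k(K)<\frac2k\log g_k(K^{-1/4})-C\Gamma .
\end{equation}
For $K\le\sqrt n$ we have $\Gamma=C_m$, and we take this constant as $K_0(m)$. For $K>\sqrt n$ we have $\Gamma=C_\mu$, and \eqref{eq:levels} holds because $n$ is large.

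The first inequality in \eqref{eq:levels} gives $\inf\cost<\beta_k(K)$. The second, together with Lemma \ref{lem:barrier} for $\theta=K^{-1/4}$, shows that $\av{w^2}>\av{\rho w}$ whenever $\cost\le\beta_k(K)$ and $\epsilon\le\sqrt K$. Proposition \ref{prop:bounded} now gives (a) and (b).

A minimizer satisfies $\cost\le\Gamma$ and $\av{w^2}=\av{\rho w}$. Since $D\ge\epsilon$, \eqref{eq:entropy} and \eqref{eq:cost} give $\epsilon\le2e^\Gamma K$. Choose $\theta\le1/2$, depending only on $\Gamma$, such that $\frac2k\log g_k(\theta)>(C+1)\Gamma$ for all $k\le4$. After enlarging $K_0(m)$ and $n$, we have $K^{-1/4}\le\theta$. Lemma \ref{lem:barrier} then forces $\epsilon>\theta^2K$. This proves (c).
\end{proof}

\subsection{The second main theorem: nonexistence of a minimizer}

\begin{Thm}\label{thm:none}
There is an absolute constant $K_1>1$ with the following property. Let $\M$ and $\mu$ be as in Section \ref{sec:cond}, with $\dim\M=1$. Almost surely, for all sufficiently large $n$, the following hold for every perplexity $K\in(1,K_1]$ and every $k\ge1$.
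\begin{enumerate}
\item[(a)] The KL divergence has no minimizer in $(\R^k)^n$.
\item[(b)] There is $\beta>\inf\cost$ such that, along every trajectory starting in the nonempty open set $\{\cost<\beta\}$, all mutual distances tend to infinity.
\end{enumerate}
\end{Thm}
\begin{proof}
Take $b$ from Proposition \ref{prop:curve} and the corresponding $\delta_0$ from Proposition \ref{prop:none}. Let $K_1=1/(1-\delta_0)<2$. By Proposition \ref{prop:curve}, eventually the nearest neighbor graph satisfies the hypotheses of Proposition \ref{prop:none} for all $K\le K_1$. This gives (a), and (b) follows from Proposition \ref{prop:diverge}.
\end{proof}

Three questions remain open. We do not know whether, for curves, the two regimes are separated by a single critical perplexity. We do not know whether Theorem \ref{thm:none} extends to $m\ge2$, where the nearest neighbor graph branches and cannot be straightened. Finally, the boundedness theorem of \cite{JW} allows every initial condition, whereas Theorem \ref{thm:exist}(b) requires the divergence to fall below a given level. We do not know whether this requirement can be removed for manifold samples at constant perplexity.

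\begin{thebibliography}{CHMP26}

\bibitem[AHK18]{AHK} S. Arora, W. Hu, and P. K. Kothari, \emph{An analysis of the t-SNE algorithm for data visualization}, Conference on Learning Theory, 2018, pp.~1455--1462.

\bibitem[AF23]{AF} A. Auffinger and D. Fletcher, \emph{Equilibrium distributions for t-distributed stochastic neighbour embedding}, arXiv:2304.03727.

\bibitem[BCR98]{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem[CHMP26]{CHMP} J. Calder, Z. Huang, R. Murray, and A. Pickarski, \emph{On the continuum limit of t-SNE for data visualization}, arXiv:2604.12041.

\bibitem[FRT04]{FRT} J. Fakcharoenphol, S. Rao, and K. Talwar, \emph{A tight bound on approximating arbitrary metrics by tree metrics}, J. Comput. System Sci. \textbf{69} (2004), 485--497.

\bibitem[GA25]{GA} Y. Gu and A. Auffinger, \emph{Equilibrium distribution for t-distributed stochastic neighbor embedding with generalized kernels}, arXiv:2505.24311.

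\bibitem[JW24]{JW} S. Jeong and H.-T. Wu, \emph{Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold}, arXiv:2401.17675.

\bibitem[LS19]{LS} G. C. Linderman and S. Steinerberger, \emph{Clustering with t-SNE, provably}, SIAM J. Math. Data Sci. \textbf{1} (2019), 313--332.

\bibitem[{\L}oj84]{Loj} S. {\L}ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984, pp.~115--117.

\bibitem[McD89]{McD} C. McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics, Cambridge University Press, 1989, pp.~148--188.

\bibitem[MP24]{MP} R. Murray and A. Pickarski, \emph{Large data limits and scaling laws for tSNE}, arXiv:2410.13063.

\bibitem[Tal04]{Tal} K. Talwar, \emph{Bypassing the embedding: algorithms for low dimensional metrics}, ACM Symposium on Theory of Computing, 2004, pp.~281--290.

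\bibitem[vdMH08]{vdMH} L. van der Maaten and G. Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. \textbf{9} (2008), 2579--2605.

\bibitem[Wei24]{W} B. Weinkove, \emph{Stochastic neighborhood embedding and the gradient flow of relative entropy}, arXiv:2409.16963.

\end{thebibliography}
\end{document}
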